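# The Information Price of Double Robustness in Source-Free Domain Adaptation with Sparse Nuisance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust domain adaptation offers two guarantees: one of the two nuisance models may be wrong, and nuisance estimation does not affect the leading error. We determine how much a labeled source must disclose for both guarantees to survive when it releases a summary before the target is known. We consider $n$ source records with $d$ binary covariates, logistic links, well-conditioned sub-Gaussian designs, and $s$-sparse nuisance models. The target minority coefficient differs from a majority coefficient in $k\le s$ entries. Suppose that $d$ is polynomial in $n$, that $s\log d\le\sqrt n$, that $s$ exceeds a constant, and that both sparsities are polynomially smaller than their dimensions. If the release carries at most $B\ge n$ nats about the records, the minimax $\ell_2$ error with one correct nuisance model has order

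$$\left[\frac{\log d}{n}\min\left\{s,\;k\max\left(1,\frac{nd}{B}\right)\right\}\right]^{1/2}.$$

Each guarantee alone is cheap. Robustness at the rate $(s\log d/n)^{1/2}$ needs at most $n$ bits. When both models are correct, the oracle rate $(k\log d/n)^{1/2}$ needs only $O(d\log d)$ bits. When $s/k\to\infty$, the two guarantees together require order $nd$, a constant fraction of the whole data set. The lower bound rests on a transportation inequality for compressed Gaussian experiments. Our estimators use exhaustive search and known sparsity bounds.

**Keywords:** Covariate shift; source-free adaptation; double robustness; minimax rate; mutual information; knowledge transfer.

## 1 Introduction

### 1.1 Background

Zhou et al. (2026) study risk modeling for an underrepresented subgroup of an unlabeled target population. Their procedure, AIMS, corrects covariate shift with a sparse density ratio model and a sparse outcome model, and then borrows from the majority subgroup through a sparse contrast.

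Its central feature is that it combines two properties. It remains valid when either nuisance model is wrong. It also removes the first-order nuisance error, so that under sufficient sparsity it performs as if target labels were available. The second property is what makes the majority useful, since a very sparse contrast is of little help while the nuisance error dominates.

AIMS needs the labeled source records and the target covariates together. A biobank, however, would usually prefer to publish one summary that any later target can use. Zhou et al. name source-free adaptation and privacy constraints as directions left open. We ask whether any summary supports both properties, and how accuracy depends on the amount disclosed.

### 1.2 Related literature

With individual-level data, model double robustness under sparsity was developed by Tan (2020) and Smucler et al. (2019). For scalar parameters, Liu et al. (2023) remove all sparsity requirements on the wrong model by calibrating both nuisance fits. We borrow their idea of two calibrations that leave an already balanced fit unchanged. Federated and summary-based methods such as Han et al. (2025) and Sheng et al. (2026) pass target summaries to the holder of the source records. This is the order of communication that a source-free release excludes.

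Kim et al. (2022) show that a multicalibrated predictor (Hébert-Johnson et al., 2018) adapts to a whole class of shifts without seeing the target; see also Ye and Li (2026). Our short release is a predictor of this kind, trained by two-player dynamics as in Haghtalab et al. (2023). These results give uniform first-order accuracy. They do not determine what an arbitrary release can achieve for one fixed target.

The closest lower bound is that of Liberty et al. (2016), who prove that row sampling is an essentially optimal sketch for itemset frequencies of a worst-case database. Our estimand is a population quantity, so the source may fit models and discard noise. This is why our rate has a second regime, in which sampling is far from optimal. Brown et al. (2021) prove that some long-tailed classification problems force $\Omega(nd)$ memorization. Feldman et al. (2025) obtain bounds that decay as each cluster receives more examples. We use their measure of disclosure in a regular semiparametric problem, where the required amount grows linearly in $n$.

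Related tools include distributed data processing inequalities (Braverman et al., 2016; Hadar et al., 2019) and local bounds on Fisher information (Barnes and Özgür, 2021). We need a sharp bound when the total signal-to-noise ratio is as large as $s\log d$. We derive it from the inequality of Talagrand (1996), which Polyanskiy and Wu (2016) used for converses in network information theory.

### 1.3 Our contribution

**Theoretical contributions.** We find the minimax rate of source-free doubly robust adaptation, up to constants, for every budget $B\ge n$. The conditions are those of Section 2 and Theorem 4; in particular, the covariates are binary and $s\log d\le\sqrt n$. We also locate the cause of the cost. When $s/k\to\infty$, the results are as follows.

| Correct nuisance model | Error | Size of the release |
|---|---|---|
| Either, unknown which | $(s\log d/n)^{1/2}$ | $n$ bits suffice |
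| Both | $(k\log d/n)^{1/2}$ | $O(d\log d)$ bits suffice |
| Outcome, with a bounded density ratio | $(k\log d/n)^{1/2}$ | $O(ds^2\log d/k)$ bits suffice |
| Density ratio, or either | $(k\log d/n)^{1/2}$ | order $nd$ is necessary and sufficient |

Thus bias correction by itself does not require the records. They become necessary when it must also withstand a wrong outcome model.

**Methodological contributions.** One boosting routine yields all the upper bounds. It produces a compact outcome predictor, calibrated importance weights, and debiasing directions. It requires no sparsity of a precision matrix or of the limit of a misspecified fit.

**Practical relevance.** Under the same conditions, with between $n$ and $nd/s$ nats released, even a nearly perfect majority model does not improve the worst-case minority rate. Differentially private source-free releases are confined to the first-order rate even for privacy parameters as large as $kd/s$ (Corollary 1).

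## 2 Formulation of the Problem

All samples come from the minority subgroup. The covariate vector is $Z=(X^\top,W^\top)^\top\in\{-1,1\}^d$ with $Z_1=1$. Its first $q$ entries $X$ are the risk factors, and the outcome is $Y\in\{0,1\}$. A labeled record therefore occupies $d$ bits.

The source holds $n$ independent records $\mathscr D$ from $P_{\mathcal S}$. The target independently holds $N\ge n$ covariate vectors from $P_{\mathcal T}$. The conditional mean $m(z)=\mathbb E[Y\mid Z=z]$ is common to both populations, and $h$ is the density ratio of the target covariate law to the source covariate law. With $g(x)=1/(1+e^{-x})$, the parameter $\bar\beta^{[0]}$ solves

$$\mathbb E_{\mathcal T}[X\{Y-g(X^\top\beta)\}]=0.$$

The majority subgroup enters through its coefficient $\bar\beta^{[1]}$, which we treat as known. Remark 1 covers an estimated one.

Let $\mathbb B_r(t)$ be the set of vectors with at most $r$ nonzero entries and Euclidean norm at most $t$. Fix $a\in(0,1)$, and fix $A$ larger than a suitable absolute constant. Constants $c,C>0$ depend only on $(a,A)$.

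**Assumption 1.** Under both $P_{\mathcal S}$ and $P_{\mathcal T}$, every unit vector $u$ satisfies $\mathbb E(u^\top Z)^2\ge1/A$ and $\mathbb E\exp\{(u^\top Z)^2/A^2\}\le2$. Moreover, $\|\bar\beta^{[0]}\|_2,\|\bar\beta^{[1]}\|_2\le A$ and $\|\bar\beta^{[0]}-\bar\beta^{[1]}\|_0\le k$.

**Assumption 2.** We have $n^a\le d\le n^{1/a}$, $q\le d/2$, $1\le k\le s\le d$ and $s\log d\le\sqrt n$. The sample size $n$ exceeds a constant depending on $(a,A)$.

Among the distributions satisfying Assumption 1, define four classes:

- $\mathcal P_h$: $h(z)=\exp(\alpha^\top z)$ for some $\alpha\in\mathbb B_s(A)$, and $m$ is arbitrary.
- $\mathcal P_m$: $m(z)=g(\gamma^\top z)$ for some $\gamma\in\mathbb B_s(A)$, and $h\le A$ is otherwise arbitrary.
- $\mathcal P_{\rm both}$: both parametric forms hold.
- $\mathcal P_{\rm DR}=\mathcal P_h\cup\mathcal P_m$.

A *release* $M$ is a randomized function of $\mathscr D$ with values in a standard Borel space. It has *budget* $B$ if the mutual information satisfies $I(\mathscr D;M)\le B$ nats under every source law. Shared random numbers may be included in $M$ at no cost, and any message of $B$ bits has budget $B$.

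The target computes $\widehat\beta$ from $M$, its own sample and $\bar\beta^{[1]}$. The minimax risk is

$$\mathfrak R(\mathcal P,B)=\inf_{M,\widehat\beta}\ \sup_{\mathcal P}\ \mathbb E\|\widehat\beta-\bar\beta^{[0]}\|_2,$$

where $M$ ranges over releases with budget $B$. Because the information is computed under a fixed source law, the budget counts what is revealed about the individual records beyond the population.

## 3 Method

Put $L=s\log d$. Inside an algorithm, every set $\mathbb B_r(t)$ is replaced by a fixed symmetric $1/n$-net of itself, called its grid. The grid has log-cardinality at most $Cr\log d$. For a sample of size $n'$, the *clipped mean* $\widehat{\mathbb E}^{\ell}$ averages values after clipping them to $[-\sqrt{n'/\ell},\sqrt{n'/\ell}]$.

Each procedure first estimates $\tau(v)=\mathbb E_{\mathcal T}[Yv^\top X]$ for $v\in\mathbb B_{2k}(1)\subset\mathbb R^q$. It then uses the majority as an offset:

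$$\widehat\beta\in\mathop{\rm argmin}_{\beta\in\bar\beta^{[1]}+\mathbb B_k(2A)}\ \max_{v\in\mathbb B_{2k}(1)}\Big|\widehat\tau(v)-\widehat{\mathbb E}^{k\log d}_{\mathcal T}[v^\top X\,g(X^\top\beta)]\Big|. \tag{1}$$

### 3.1 Calibration by boosting

Let $\psi^\star$ be an unknown element of a Hilbert space, and let $\mathcal F$ be a finite symmetric set of test elements. Suppose that we have independent copies of an observation $O$ and a known score $D$ with

$$\mathbb E\,D(O;f,\psi)=\langle f,\psi^\star-\psi\rangle. \tag{2}$$

Suppose also that a known map $\Pi$ satisfies $\Pi(0)=0$ and $\|\Pi(\psi)-\psi^\star\|\le\|\psi-\psi^\star\|$. The inner product itself need not be known.

> **Algorithm 1 (Boosting).** Input: $n'$ observations, with $L\le n'\le n$.
>
> 1. Set $\varepsilon'=\sqrt{L/n'}$ and $T=\lceil c_0n'/L\rceil$, where $c_0\le1$ is a small constant. Form $T$ disjoint batches of size $n_b=\lfloor n'/T\rfloor$. Let $\psi_1=0$, and let $\pi_0$ be uniform on $\mathcal F$.
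> 2. For $t=1,\dots,T$:
>    - Let $\ell_t(f)$ be the sum over batch $t$ of the scores $D(O_i;f,\psi_t)$, each clipped to $[-1/\varepsilon',1/\varepsilon']$.
>    - Set $\pi_t(f)\propto\pi_{t-1}(f)\exp\{\varepsilon'\ell_t(f)\}$.
>    - Let $f_t$ be a draw from $\pi_t$ (*sampled version*) or the mean of $\pi_t$ (*averaged version*).
>    - Set $\psi_{t+1}=\Pi(\psi_t+f_t/\sqrt T)$.
>
> Output: $\widehat\psi=T^{-1}\sum_{t\le T}\psi_t$.

In the sampled version, the list $f_1,\dots,f_T$ describes the output completely.

For a link $F\in\{g,\exp\}$, define

$$\mathcal F_F=\{z\mapsto\dot F(u_1^\top z)(u_2^\top z)(u_3^\top z):\ u_1\in\mathbb B_{2s}(A),\ u_2,u_3\in\mathbb B_{2s}(1)\}.$$

We calibrate each nuisance function against the derivatives of the *other* model. Both tasks take place in $L_2(P_{\mathcal S})$, with $\Pi$ clipping pointwise to $[0,A]$. Below, $(Z,Y)$ is a source record and $Z'$ is a target point.

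| Task | $\psi^\star$ | Own link | Test class | Score $D$ |
|---|---|---|---|---|
| Outcome | $m$ | $g$ | $\mathcal F_{\exp}$ | $f(Z)\{Y-\psi(Z)\}$ |
| Ratio | $h$ | $\exp$ | $\mathcal F_g$ | $f(Z')-f(Z)\psi(Z)$ |

> **Algorithm 2 (Calibration).** Input: a task with own link $F$, and $n'$ observations.
>
> 1. Search for $u\in\mathbb B_s(A)$ such that $\max_f|\widehat{\mathbb E}^LD\{O;f,F(u^\top\cdot)\}|\le C_1\sqrt{L/n'}$. Here $f$ ranges over the test class and $C_1$ is a large constant.
> 2. If such a $u$ exists, output $F(u^\top\cdot)$. Otherwise, output the result of the sampled version of Algorithm 1.

### 3.2 A doubly robust release

> **Algorithm 3.** Input: a budget $B\ge n$. Set $n_R=\lfloor\min(n,B/d)/2\rfloor$.
>
> 1. The source runs the outcome task on $\lfloor n/2\rfloor$ records and releases the description of its output $\widehat m$. If $n_R>nk/s$, it also releases $n_R$ of the other records.
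> 2. If records were released, the target runs the ratio task on $\lfloor n_R/2\rfloor$ of them, paired with target points, to obtain $\widehat h$.
> 3. The target applies (1) with
> $$\widehat\tau(v)=\widehat{\mathbb E}^{k\log d}_{\mathcal T}[v^\top X\,\widehat m]+\widehat{\mathbb E}^{k\log d}_{\mathcal S}[\widehat h\,v^\top X(Y-\widehat m)].$$
> The second mean uses the remaining released records. If none were released, it is omitted and we write $\widehat h=0$.

### 3.3 Summary statistics when the outcome model is trusted

With a correct outcome model, the labels are needed only through a pilot fit and one score vector. The target must then find a debiasing direction, which depends on the source covariate law. Option (a) below recovers that law by reweighting the target sample. Option (b) uses a small unlabeled reference panel.

> **Algorithm 4.** The source splits its records into three parts of size $\lfloor n/3\rfloor$.
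>
> 1. From the first part, it computes $\widehat\gamma$ by step 1 of Algorithm 2 for the outcome task, taking $\widehat\gamma=0$ if the search fails. Put $\widehat m(z)=g(\widehat\gamma^\top z)$ and $\omega(z)=\dot g(\widehat\gamma^\top z)$.
> 2. It releases $\widehat\gamma$ and the average $\widehat S$ of $Z\{Y-\widehat m(Z)\}$ over the second part, rounded to accuracy $1/(nd)$.
> 3. One of two options supplies $n'$ pairs $(Z,Z')$ and a weight $w$.
>    - **(a)** The source also releases the covariate mean $\bar Z$ of the first part. On $\lfloor n/3\rfloor$ target points, the target finds $\widehat\alpha\in\mathbb B_s(A)$ minimizing $\max_{u\in\mathbb B_{2s}(1)}|\widehat{\mathbb E}^L_{\mathcal T}[e^{-\alpha^\top Z}u^\top Z]-u^\top\bar Z|$ over $\alpha$. It forms $n'=\lfloor n/3\rfloor$ pairs of other target points and sets $w(z)=e^{-\widehat\alpha^\top z}$.
>    - **(b)** The source also releases the covariates $Z$ of $n'=\lceil sL/k\rceil$ records from the third part. The target pairs them with its own points $Z'$ and sets $w=1$.
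> 4. For each $v$, the target obtains $\widehat u_v\in\mathbb R^d$ from the averaged version of Algorithm 1. It uses $\mathcal F=\mathbb B_{2s}(1)$, the map $\Pi(\psi)=\psi\,\mathbb I(\|\psi\|_2\le C_2)$ for a large constant $C_2$, and
> $$D=\omega(Z')(v^\top X')(f^\top Z')-w(Z)\omega(Z)(f^\top Z)(\psi^\top Z).$$
> 5. The target applies (1) with $\widehat\tau(v)=\widehat{\mathbb E}^{k\log d}_{\mathcal T}[v^\top X\,\widehat m]+\widehat u_v^\top\widehat S$.

## 4 Theoretical Justification

Assumptions 1 and 2 hold throughout, and all proofs are in the supplement. We begin with the two calibration routines.

**Lemma 1.** *In Algorithm 1, suppose that $\|\psi^\star\|$, $\|f\|$, $L^{-1}\log|\mathcal F|$ and $\mathbb E D(O;f,\psi)^2$ are bounded by a constant, for all $f\in\mathcal F$ and all $\psi$ in the range of $\Pi$. Let $\Gamma=\max_{f\in\mathcal F}|\langle f,\psi^\star-\widehat\psi\rangle|$. The sampled version satisfies $\mathbb E\Gamma\le C\varepsilon'$. The averaged version satisfies $\mathbb P\{\Gamma>(C+x)\varepsilon'\}\le2e^{-xL/4}$ for all $x>0$.*

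**Lemma 2.** *In either task, suppose that $0\le\psi^\star\le A$, or that $\psi^\star=F(u_\star^\top\cdot)$ for the own link $F$ and some $u_\star\in\mathbb B_s(A)$. Then Algorithm 2 satisfies*

$$\mathbb E\sup_f\big|\mathbb E_{\mathcal S}[f(\psi^\star-\widehat\psi)]\big|\le C\varepsilon',$$

*with the supremum over the whole test class. In the parametric case, with probability at least $1-1/n$, the output is $F(\widehat u^\top\cdot)$ with $\|\widehat u-u_\star\|_2\le C\varepsilon'$.*

These lemmas give the two upper bounds.

**Theorem 1.** *For $B\ge n$, Algorithm 3 releases at most $B$ bits and satisfies*

$$\sup_{\mathcal P_{\rm DR}}\mathbb E\|\widehat\beta-\bar\beta^{[0]}\|_2\le C\left[\frac{\log d}{n}\min\left\{s,\ k\max\left(1,\frac{nd}B\right)\right\}\right]^{1/2}.$$

**Theorem 2.** *Algorithm 4 satisfies $\mathbb E\|\widehat\beta-\bar\beta^{[0]}\|_2\le C(k\log d/n)^{1/2}$ in each of the following cases:*

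- *uniformly over $\mathcal P_{\rm both}$ with option (a), which releases at most $Cd\log d$ bits;*
- *uniformly over $\mathcal P_m$ with option (b), which releases at most $Cds^2\log d/k$ bits.*

**Remark 1.** In (1), one may replace $\bar\beta^{[1]}$ by an estimate $\widetilde\beta^{[1]}$ that has norm at most $A$ and is independent of the minority data. This adds $C\,\mathbb E\|\widetilde\beta^{[1]}-\bar\beta^{[1]}\|_2$ to both bounds; see Lemma S.2. A zero offset gives the minority-only problem, in which $k$ is the sparsity of $\bar\beta^{[0]}$.

For the converse we use the following inequality, which does not depend on our setting.

**Lemma 3.** *Let $M$ be a randomized function of $G\sim N(\mu,I_p)$, and let $Q_\mu$ be its law. Let $I_0$ be $I(G;M)$ when $\mu=0$. For independent draws $\mu,\mu'$ from a finitely supported prior, put*

$$\kappa=\mathbb E\|\mu\|_2^2/p,\qquad \Xi=\mathbb E\big[\langle\mu,\mu'\rangle e^{\langle\mu,\mu'\rangle}\big]-\kappa^2p.$$

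*Then $\Xi\ge0$, and if $I_0<\infty$,*

$$\mathbb E\,{\rm KL}(Q_\mu\|Q_0)\le2\kappa I_0+\sqrt{8I_0\,\Xi}.$$

The leading term charges each released nat only the signal strength *per coordinate*. The remainder $\Xi$ can be small even when $\|\mu\|_2$ is large.

**Theorem 3.** *Suppose also that $k<q$ and that $s$ exceeds a constant depending on $a$. For every $B>0$,*

$$\mathfrak R(\mathcal P_h,B)\ge c\left[\frac1n\min\left\{s\log\frac{ed}s,\ \ k\log\frac{eq}k\cdot\max\left(1,\frac{nd}B\right)\right\}\right]^{1/2}.$$

*This holds even if the target knows both covariate laws exactly. The budget is used only at the source law with uniform covariates and independent fair-coin labels.*

Since $\mathcal P_h\subset\mathcal P_{\rm DR}$, Theorems 1 and 3 give our main result.

**Theorem 4.** *Under the conditions of Theorem 3, suppose that $s\le d^{1-a}$ and $q\ge kd^a$. Then for all $B\ge n$,*

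$$\mathfrak R(\mathcal P_{\rm DR},B)\asymp\mathfrak R(\mathcal P_h,B)\asymp\left[\frac{\log d}{n}\min\left\{s,\ k\max\left(1,\frac{nd}B\right)\right\}\right]^{1/2}.$$

*In particular, if $s/k\to\infty$, the rate $(k\log d/n)^{1/2}$ is attainable over $\mathcal P_{\rm DR}$ if and only if $B/(nd)$ stays bounded away from zero.*

**Remark 2.** The rate is constant for $n\le B\le ndk/s$. Beyond that range, the best release is worth about $B/d$ raw records. If $n\le B\le nd/s$, the rate is $(s\log d/n)^{1/2}$ even for $k=1$. By Remark 1, the same rate is available with no majority information whenever $\bar\beta^{[0]}$ is $s$-sparse, as it is in our lower-bound construction.

**Remark 3.** The misspecification behind Theorem 3 is mild. The conditional mean lies within $C(s\log d/n)^{1/2}$ of the constant $1/2$ in $L_2(P_{\mathcal S})$, which is the order of the estimation error of the outcome model. The density ratios have bounded moments of every fixed order, although they are not uniformly bounded.

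**Corollary 1.** *Under the conditions of Theorem 4, let a source-free release be $(\epsilon_{\rm dp},\delta_{\rm dp})$-differentially private with respect to replacing one record. If $\epsilon_{\rm dp}\le kd/s$ and $\delta_{\rm dp}\le k/s$, every estimator based on it has worst-case risk at least $c(s\log d/n)^{1/2}$ over $\mathcal P_h$.*

## 5 Discussion

Zhou et al. (2026) identify the combination of model robustness and tolerance to slow nuisance rates as their main technical difficulty. Our results show that, for a source-free release, this combination has an unavoidable cost. The two nuisance models also play different roles: a wrong density ratio model can be handled with a reference panel, whereas a wrong outcome model forces disclosure on the scale of the full sample.

The cost comes from the order of communication. If the target first sends its covariates, the source can run Algorithm 3 internally and return the estimated contrast in $O(k\log d)$ bits.

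Several questions remain open. We do not prove that the budgets in Theorem 2 are minimal, and we have no matching upper bound for $B<n$. Our procedures use exhaustive search and known values of $s$, $k$ and $A$, so we report no numerical study. The lower bound applies regardless of computation.

---

# Technical Supplementary Material

## S.1 Technical Lemmas

**Lemma S.1.** *The following hold under either population.*

*(i) Consider a product of a bounded number of factors $u^\top Z$, $e^{u^\top Z}$, $g(u^\top Z)$, $\dot g(u^\top Z)$ with $\|u\|_2\le C$, and of bounded functions. It has bounded second moment, and it is $C$-Lipschitz in each $u$ as a map into $L_2$.*

*(ii) If $F_1,F_2\in\{g,\exp\}$ and $\|u_1\|_2,\|u_2\|_2\le3A$, then $\mathbb E[\dot F_1(u_1^\top Z)\dot F_2(u_2^\top Z)ZZ^\top]$ has eigenvalues in $[c,C]$. Moreover,*

$$\mathbb E\big[\{F_1(u_1^\top Z)-F_1(u_2^\top Z)\}(u_1-u_2)^\top Z\big]\ge c\|u_1-u_2\|_2^2.$$

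*(iii) Let $\ell\ge\log d$. For at most $e^{C\ell}$ functions with bounded second moments, all clipped means $\widehat{\mathbb E}^\ell$ are within $C'\sqrt{\ell/n'}$ of the true means with probability at least $1-1/n$.*

*Proof.* Part (i) follows from Hölder's inequality, the mean value theorem and sub-Gaussianity.

For (ii), let $\Omega$ be the event that $|u_1^\top Z|,|u_2^\top Z|\le R$. For a large constant $R$ and any unit vector $u$, the Cauchy–Schwarz inequality gives $\mathbb E[(u^\top Z)^2\mathbb I(\Omega^c)]\le1/(2A)$. On $\Omega$ the weight is bounded below, which proves the lower eigenvalue bound. The upper bound follows from (i). The displayed inequality follows by integrating along the segment from $u_2$ to $u_1$.

For (iii), clipping changes the mean of $f$ by at most $\mathbb Ef^2\sqrt{\ell/n'}$. Apply Bernstein's inequality and a union bound, using $\log n\le\ell/a$. ∎

By part (i), passing between a grid and its full parameter set changes each population moment below by at most $C/n$.

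**Lemma S.2.** *Use (1) with a fixed offset $b$ in place of $\bar\beta^{[1]}$, where $\|b\|_2\le A$. With probability at least $1-1/n$,*

$$\|\widehat\beta-\bar\beta^{[0]}\|_2\le C\Big\{\max_v|\widehat\tau(v)-\tau(v)|+\sqrt{k\log d/n}+\|b-\bar\beta^{[1]}\|_2\Big\}.$$

*Proof.* Denote the expression in braces by $\Delta$. Put $\beta^\circ=b+\bar\beta^{[0]}-\bar\beta^{[1]}$, which lies in $b+\mathbb B_k(2A)$. By the definition of $\bar\beta^{[0]}$, we have $\tau(v)=\mathbb E_{\mathcal T}[v^\top Xg(X^\top\bar\beta^{[0]})]$. Lemma S.1(i) and (iii) then show that the difference inside the absolute value in (1) is uniformly within $C\Delta$ of

$$\Psi(v,\beta)=\mathbb E_{\mathcal T}[v^\top X\{g(X^\top\beta^\circ)-g(X^\top\beta)\}].$$

Comparing $\widehat\beta$ with the grid point nearest to $\beta^\circ$ gives $\sup_v|\Psi(v,\widehat\beta)|\le C\Delta$. The vector $\beta^\circ-\widehat\beta$ is $2k$-sparse. Taking $v$ in its direction and applying Lemma S.1(ii) gives $\|\widehat\beta-\beta^\circ\|_2\le C\Delta$. ∎

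The error of (1) never exceeds $4A$. Events of probability $C/n$ can therefore be ignored in the proofs of Theorems 1 and 2.

## S.2 Proof of Lemma 1

Put $\lambda_t(f)=\langle f,\psi^\star-\psi_t\rangle$. The property of $\Pi$ gives

$$\|\psi_{t+1}-\psi^\star\|^2\le\|\psi_t-\psi^\star\|^2-2\lambda_t(f_t)/\sqrt T+\|f_t\|^2/T.$$

Summing over $t$ yields

$$T^{-1}\sum_t\lambda_t(f_t)\le C/\sqrt T\le C\varepsilon'. \tag{S.1}$$

Let $n_b\bar\lambda_t(f)$ be the conditional mean of $\ell_t(f)$ given the earlier rounds, and put $e_t=\ell_t-n_b\bar\lambda_t$. The clipping bias satisfies $|\bar\lambda_t-\lambda_t|\le C\varepsilon'$. Since $e^x\le1+x+2x^2$ for $|x|\le2$, the conditional mean of $\exp\{\pm\varepsilon'e_t(f)\}$ is at most $\exp(Cn_b\varepsilon'^2)$.

Write $\pi(\cdot)$ for an average over $f\sim\pi$. As $Tn_b\varepsilon'^2\le L$, the variables

$$V_1=\prod_t\pi_{t-1}(e^{\varepsilon'e_t}),\qquad V_2=\sum_f\exp\Big\{-\varepsilon'\sum_te_t(f)\Big\}$$

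both have mean at most $e^{CL}$.

By the definition of $\pi_t$ and Jensen's inequality,

$$\pi_{t-1}(e^{\varepsilon'e_t})=\pi_{t-1}(e^{\varepsilon'\ell_t})\,\pi_t(e^{-\varepsilon'n_b\bar\lambda_t})\ge\pi_{t-1}(e^{\varepsilon'\ell_t})\,e^{-\varepsilon'n_b\pi_t(\bar\lambda_t)}.$$

The product of the factors $\pi_{t-1}(e^{\varepsilon'\ell_t})$ equals $|\mathcal F|^{-1}\sum_f\exp\{\varepsilon'\sum_t\ell_t(f)\}$. Hence, for every $f$,

$$\varepsilon'n_b\sum_t\bar\lambda_t(f)\le\log|\mathcal F|+\varepsilon'n_b\sum_t\pi_t(\bar\lambda_t)+\log V_1+\log V_2.$$

Divide by $\varepsilon'n_bT\ge L/(2\varepsilon')$ and use the symmetry of $\mathcal F$ to obtain

$$\Gamma\le T^{-1}\sum_t\pi_t(\lambda_t)+C\varepsilon'+\frac{2\varepsilon'}L(\log_+V_1+\log_+V_2).$$

In the averaged version, $\pi_t(\lambda_t)=\lambda_t(f_t)$. The claim then follows from (S.1) and Markov's inequality. In the sampled version, these two quantities have the same expectation, and $\mathbb E\log_+V_j\le\log(1+\mathbb EV_j)\le CL$. ∎

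## S.3 Proof of Lemma 2

By Lemma S.1(iii), there is an event $\mathcal E$ of probability at least $1-1/n$ on which all clipped means in step 1 are within $C\varepsilon'$ of their values in (2). On $\mathcal E$, any accepted $\widehat u$ therefore satisfies

$$\sup_f\big|\mathbb E_{\mathcal S}[f\{\psi^\star-F(\widehat u^\top Z)\}]\big|\le C\varepsilon'.$$

Suppose that $\psi^\star$ is parametric. For large $C_1$, the grid point nearest to $u_\star$ passes the test on $\mathcal E$, so the search succeeds. Choose the test function with $u_1=0$, with $u_3$ the intercept direction, and with $u_2$ the direction of $u_\star-\widehat u$. Lemma S.1(ii) gives $\|\widehat u-u_\star\|_2\le C\varepsilon'$.

Otherwise $0\le\psi^\star\le A$, so clipping has the property required of $\Pi$. Lemma 1 bounds the expected discrepancy of the boosted function, which is defined whether or not it is used.

In both cases the discrepancy is at most $C$ outside $\mathcal E$. ∎

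## S.4 Proof of Theorem 1

The description of $\widehat m$ takes at most $C(c_0n+L)$ bits, where this $C$ does not depend on $c_0$. For small $c_0$ it is at most $n/2$. The released records take $n_Rd\le B/2$ bits.

The population version of $\widehat\tau(v)$ is $\tau(v)+{\rm Rem}(v)$, where

$${\rm Rem}(v)=\mathbb E_{\mathcal S}[(\widehat h-h)(m-\widehat m)v^\top X].$$

Let $\varepsilon=\sqrt{L/n}$. Let $\Gamma_m$ and $\Gamma_h$ be the suprema in Lemma 2 for the outcome and ratio tasks.

**No records are released.** Here $\widehat h=0$. Under $\mathcal P_h$, the function $h\,v^\top X$ belongs to $\mathcal F_{\exp}$, so $|{\rm Rem}(v)|\le\Gamma_m$. Under $\mathcal P_m$, with probability at least $1-1/n$ we have $\widehat m=g(\widehat\gamma^\top\cdot)$ and $|{\rm Rem}(v)|\le C\|\widehat\gamma-\gamma\|_2\le C\varepsilon$.

Lemmas 2, S.1(iii) and S.2 give risk at most $C\varepsilon$. This is the claimed bound, because $n_R\le nk/s$ implies $s\le4k\max(1,nd/B)$.

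**Records are released.** Now $n_R>n/s\ge L\log d$, so Lemma 2 applies to the ratio task with $\varepsilon'\asymp\sqrt{L/n_R}$. Under $\mathcal P_h$, with probability at least $1-1/n$,

$$\widehat h(z)-h(z)=\int_0^1e^{\alpha_t^\top z}(\widehat\alpha-\alpha)^\top z\,dt,\qquad\|\widehat\alpha-\alpha\|_2\le C\varepsilon',$$

where $\alpha_t=\alpha+t(\widehat\alpha-\alpha)\in\mathbb B_{2s}(A)$. Hence $\sup_v|{\rm Rem}(v)|\le C\varepsilon'\Gamma_m$. Under $\mathcal P_m$, the same expansion of $m-\widehat m$ gives $\sup_v|{\rm Rem}(v)|\le C\varepsilon\Gamma_h$.

In either case the expected remainder is at most

$$C\varepsilon\varepsilon'\le CL/\sqrt{nn_R}\le C/\sqrt{n_R}.$$

Each clipped mean in $\widehat\tau$ uses observations independent of the function being averaged. By Lemma S.1(iii), the uniform stochastic error is at most $C\sqrt{k\log d/n_R}$. Lemma S.2 gives a risk of this order. Finally, $k/n_R\le n^{-1}\min\{s,4k\max(1,nd/B)\}$. ∎

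## S.5 Proof of Theorem 2

The message lengths follow from $\log n\asymp\log d$. Since $L\le sL/k\le n/\log d$, both options are feasible and have $n'\ge sL/k$. Lemma 2 gives $\|\widehat\gamma-\gamma\|_2\le C\varepsilon$, where again $\varepsilon=\sqrt{L/n}$. Define

$$\Sigma=\mathbb E_{\mathcal S}[\omega ZZ^\top],\qquad\zeta_v=\mathbb E_{\mathcal T}[\omega\,(v^\top X)Z].$$

Let $\widetilde\Sigma$ be the mean of $w(Z)\omega(Z)ZZ^\top$ for the first member of a pair. In option (b), $\widetilde\Sigma=\Sigma$.

In option (a), we have $\mathbb E_{\mathcal T}[e^{-\alpha^\top Z}Z]=\mathbb E_{\mathcal S}Z$. Lemma S.1(iii) and sub-Gaussian concentration of $\bar Z$ give

$$\sup_{u\in\mathbb B_{2s}(1)}\big|\mathbb E_{\mathcal T}[(e^{-\widehat\alpha^\top Z}-e^{-\alpha^\top Z})u^\top Z]\big|\le C\varepsilon.$$

By Lemma S.1(ii), $\|\widehat\alpha-\alpha\|_2\le C\varepsilon$. By Lemma S.1(i), $\|\widetilde\Sigma-\Sigma\|_{\rm op}\le C\varepsilon$.

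Condition on $\widehat\gamma$ and $w$, and equip $\mathbb R^d$ with the inner product defined by $\widetilde\Sigma$. Then (2) holds with $\psi^\star=\widetilde\Sigma^{-1}\zeta_v$. By Lemma S.1, this norm is equivalent to the Euclidean norm, and $\|\psi^\star\|\le C$. For large $C_2$, the inequality $\|\psi\|_2>C_2$ implies $\|\psi\|\ge2\|\psi^\star\|$. Resetting such a $\psi$ to zero therefore does not increase its distance to $\psi^\star$.

Apply Lemma 1 with a large constant $x$, and take a union bound over the at most $e^{CL}$ grid points $v$. With probability at least $1-C/n$, every $v$ satisfies

$$\|\widehat u_v\|_2\le C_2,\qquad\sup_{f\in\mathbb B_{2s}(1)}|f^\top(\Sigma\widehat u_v-\zeta_v)|\le C\sqrt{L/n'}.$$

Since $\ddot g$ is bounded, $m-\widehat m=\omega\,(\gamma-\widehat\gamma)^\top Z+O[\{(\gamma-\widehat\gamma)^\top Z\}^2]$. The population version of $\widehat\tau(v)-\tau(v)$ is thus

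$$\mathbb E_{\mathcal S}[\widehat u_v^\top Z(m-\widehat m)]-\mathbb E_{\mathcal T}[v^\top X(m-\widehat m)]=(\Sigma\widehat u_v-\zeta_v)^\top(\gamma-\widehat\gamma)+O(\varepsilon^2).$$

Its absolute value is at most $CL/\sqrt{nn'}\le C\sqrt{k\log d/n}$.

The second part of the source sample is independent of $\widehat\gamma$ and of all the $\widehat u_v$. Up to a rounding error of $C/n$, each $\widehat u_v^\top\widehat S$ is therefore, conditionally, an average of independent sub-Gaussian variables. A union bound controls their fluctuations by $C\sqrt{k\log d/n}$. Lemmas S.1(iii) and S.2 complete the proof. ∎

## S.6 Proof of Lemma 3

We work under $\mu=0$. Talagrand's (1996) inequality states that every probability measure $\nu$ on $\mathbb R^p$ satisfies

$$W_2^2\{\nu,N(0,I_p)\}\le2\,{\rm KL}\{\nu\|N(0,I_p)\},$$

where $W_2$ is the quadratic Wasserstein distance. Apply it to the law of $G$ given $M$, and choose the optimal couplings measurably (Villani, 2009, Corollary 5.22). This produces a standard Gaussian vector $\widetilde G$, independent of $M$, with

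$$\mathbb E\|G-\widetilde G\|_2^2\le2I_0.$$

Let $\Lambda_\mu(x)=\exp(\langle\mu,x\rangle-\|\mu\|_2^2/2)$. Then

$$r_\mu:=\frac{dQ_\mu}{dQ_0}(M)=\mathbb E[\Lambda_\mu(G)\mid M],\qquad 1=\mathbb E[\Lambda_\mu(\widetilde G)\mid M].$$

The function $j(x,y)=(x-y)\log(x/y)$ is jointly convex, and $\mathbb E\log r_\mu\le0$. Conditional Jensen's inequality gives

$${\rm KL}(Q_\mu\|Q_0)\le\mathbb E\,j(r_\mu,1)\le\mathbb E\big[\{\Lambda_\mu(G)-\Lambda_\mu(\widetilde G)\}\langle\mu,G-\widetilde G\rangle\big].$$

Write the prior average of $\mu\Lambda_\mu(x)$ as $\kappa x+R(x)$. Averaging the last display over the prior gives

$$\begin{aligned}\mathbb E\,{\rm KL}(Q_\mu\|Q_0)&\le\kappa\,\mathbb E\|G-\widetilde G\|_2^2+\mathbb E\langle R(G)-R(\widetilde G),G-\widetilde G\rangle\\&\le2\kappa I_0+2\big\{2I_0\,\mathbb E\|R(G)\|_2^2\big\}^{1/2}.\end{aligned}$$

Finally, $\mathbb E[\Lambda_\mu(G)\Lambda_{\mu'}(G)]=e^{\langle\mu,\mu'\rangle}$ and $\mathbb E[G\Lambda_\mu(G)]=\mu$. Expanding the square shows that $\mathbb E\|R(G)\|_2^2=\Xi$. ∎

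## S.7 Proof of Theorem 3

The construction hides a weak interaction in $m$. The source cannot tell which interaction is present, while the shift to the target turns it into a main effect of $X$.

The sample has entropy less than $nd$, so we may assume that $B\le nd$.

**Step 1: the family.** Set

$$K=\lceil2/a\rceil+3,\qquad s_1=\Big\lfloor\frac s{2K+2}\Big\rfloor,\qquad J=\Big\lfloor\frac d{(2K+2)s_1}\Big\rfloor,\qquad d_1=s_1J.$$

For $s\ge4K+4$ and large $n$, we have $s_1\ge2$, $d_1\asymp d$ and $d_1^{K-2}\ge n^2$. Put $L_0=s_1\log(eJ)$. Then $L_0\asymp s\log(ed/s)$ and $L_0\le\sqrt n$.

Choose disjoint blocks $W^{(0)},\dots,W^{(K)}$ of $W$, each of length $d_1$. Divide each block into $s_1$ groups of size $J$. Let $u_0,\dots,u_K\in\mathbb R^{d_1}$ be independent unit vectors. Each has one entry $\pm s_1^{-1/2}$ per group, with independent uniform positions and signs.

Put $H=k\log(eq/k)$. By the Varshamov–Gilbert bound, there is a set $\mathcal V\subset\{0,\pm k^{-1/2}\}^q$ of unit vectors with zero intercept and pairwise distances at least $1/2$, such that $|\mathcal V|\ge2$ and $\log|\mathcal V|\ge cH$. Draw $v$ uniformly from $\mathcal V$, and write $\theta=(v,u_0,\dots,u_K)$.

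For a small constant $c_1$, define

$$\lambda=c_1\min\{L_0,\ Hnd/B\},\qquad\eta=\sqrt{\lambda/n},\qquad\delta=\sqrt{s_1}\,\{2\Phi(\eta/\sqrt{s_1})-1\}\in[\eta/2,\eta],$$

where $\Phi$ is the standard normal distribution function.

The source covariates are uniform. With $t_0=(K+1)^{-1/2}$, let

$$\chi_\theta(Z)=\sin(v^\top X)\prod_{l=1}^K\sin(u_l^\top W^{(l)}),\qquad m(Z)=\tfrac12\{1+\delta\chi_\theta(Z)\,u_0^\top W^{(0)}\},$$

$$h(Z)\propto\exp\Big(t_0\sum_{l=0}^Ku_l^\top W^{(l)}\Big),\qquad\bar\beta^{[1]}=0.$$

Since $\delta^2s_1\le c_1$, we have $m\in[1/4,3/4]$. The coefficient of $\log h$, including its intercept, lies in $\mathbb B_s(2)$. In the target, the non-intercept coordinates are independent, and their mean vector has norm at most one and entries at most $1/2$ in absolute value. The design conditions of Assumption 1 therefore hold with an absolute constant.

**Step 2: the target coefficient.** Put $x=s_1^{-1/2}$ and $\vartheta=\tanh(t_0x)$. Then $\mathbb E_{\mathcal T}[u_0^\top W^{(0)}]=\vartheta/x\in[t_0/2,t_0]$, and

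$$\mathbb E_{\mathcal T}\sin(u_l^\top W^{(l)})={\rm Im}\,(\cos x+i\vartheta\sin x)^{s_1}.$$

This complex power has modulus at least $\cos^{s_1}x\ge1/2$. Its argument is $s_1\arctan(\vartheta\tan x)\in[t_0/2,2t_0]$, and $2t_0\le1$. It follows that

$$\mathbb E_{\mathcal T}[Y\mid X]=\tfrac12\{1+\delta'\sin(v^\top X)\},$$

where $\delta'\in[c\delta,\delta]$ does not depend on $\theta$.

Let $\xi=v^\top X$. The vector $X$ is uniform in the target, and $2g(y)-1=\tanh(y/2)$. By symmetry, $\beta=tv$ solves the estimating equation exactly when

$$\mathbb E[\xi\tanh(t\xi/2)]=\delta'\,\mathbb E[\xi\sin\xi].$$

Here $\mathbb E[\xi\sin\xi]=\sqrt k\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\in[0.4,1]$. The left side is continuous, increasing and at most $t/2$ for $t\ge0$. At $t=1$ it is at least $\mathbb E[\xi^2/2-\xi^4/24]\ge3/8$. The estimating equation has at most one solution, by strict convexity of the logistic loss. Hence

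$$\bar\beta^{[0]}=tv,\qquad c\eta\le t\le1, \tag{S.2}$$

with the same $t$ for all $\theta$. In particular, the family lies in $\mathcal P_h$.

**Step 3: a Gaussian experiment.** Let $\mathscr D^-$ be the source sample with block $W^{(0)}$ removed. Consider the following way to generate a sample.

1. Draw $\mathscr D^-$ uniformly, including its labels.
2. Draw independent signs $\sigma_i$ with conditional means $(2Y_i-1)\chi_\theta(Z_i)$.
3. Draw $G_i\sim N(\eta\sigma_iu_0,I_{d_1})$, and set $W_i^{(0)}={\rm sign}(G_i)$ coordinatewise.

Relative to the uniform law, one such record has density $\mathbb E_\sigma\prod_j(1+\delta\sigma u_{0j}W_j^{(0)})$. The terms of degree at most one in $W^{(0)}$ form exactly the density of a true source record, which is at least $1/2$. By orthogonality, the other terms have total second moment at most

$$(1+\delta^2/s_1)^{s_1}-1-\delta^2\le\delta^4.$$

The $\chi^2$ divergence per record is thus at most $2\delta^4$. By Pinsker's inequality, the two laws of the full sample are within total variation

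$$\sqrt n\,\delta^2\le\lambda/\sqrt n\le c_1. \tag{S.3}$$

Let $\widetilde Q_\theta$ be the law of the release in this experiment, and let $Q_0$ be its law when $\eta=0$. When $\eta=0$, the sample is uniform, and

$$I(G;M\mid\mathscr D^-)\le I(G,\mathscr D^-;M)=I(\mathscr D;M)\le B.$$

We apply Lemma 3 conditionally on $\mathscr D^-$, with $\mu=\eta\sigma u_0^\top\in\mathbb R^{n\times d_1}$ and $\kappa=\lambda/(nd_1)$. Convexity of the Kullback–Leibler divergence and the Cauchy–Schwarz inequality give

$$\mathbb E_\theta\,{\rm KL}(\widetilde Q_\theta\|Q_0)\le2\kappa B+\sqrt{8B\,\bar\Xi},\qquad\bar\Xi=\mathbb E[Ue^U]-\frac{\lambda^2}{nd_1}. \tag{S.4}$$

Here $(\theta,\sigma)$ and $(\theta',\sigma')$ are independent given $\mathscr D^-$, and

$$U=\lambda\rho_0\bar\sigma,\qquad\rho_l=\langle u_l,u_l'\rangle,\qquad\bar\sigma=n^{-1}\sum_i\sigma_i\sigma_i'.$$

**Step 4: proof that $\bar\Xi\le C\kappa$.** The overlaps $\rho_0,\dots,\rho_K$ are independent. Each is the average of $s_1$ independent variables that equal $1$ and $-1$ with probability $1/(2J)$ each, and zero otherwise. Therefore

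$$\mathbb E\rho_l^2=\frac1{d_1},\qquad\mathbb E\rho_l^4\le\frac1{s_1^2d_1}+\frac3{d_1^2}.$$

One summand has moment generating function

$$1+(\cosh y-1)/J\le\exp\{2y^2/\log(eJ)\}.$$

To check this, bound the left side by $e^{|y|}$ when $|y|\ge\frac12\log(eJ)$, and use $\cosh y-1\le y^2e^{|y|}/2$ otherwise. Thus $\mathbb Ee^{y\rho_l}\le e^{2y^2/L_0}$. Averaging over $y\sim N(0,\lambda)$ gives, for $c_1\le1/8$,

$$\mathbb Ee^{\lambda\rho_l^2/2}\le\sqrt2. \tag{S.5}$$

Given only $(\theta,\theta')$, the products $\sigma_i\sigma_i'$ are independent signs with mean $r=\mathbb E_{\mathcal S}[\chi_\theta\chi_{\theta'}]$. Suppose that $u_l$ and $u_l'$ agree in $n_+$ of their common nonzero positions and disagree in $n_-$. Then block $l$ contributes to $r$ the factor

$$\tfrac12(\cos x)^{2(s_1-n_+-n_-)}\big\{(\cos2x)^{n_-}-(\cos2x)^{n_+}\big\}.$$

Since $s_1\ge2$, we have $\cos2x\in[0,1]$. The absolute value of this factor is therefore at most $|n_+-n_-|x^2=|\rho_l|$. Hence $|r|\le\prod_{l=1}^K|\rho_l|$, and in particular

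$$|r|\le(\rho_1^2+\rho_2^2)/2,\qquad r^4\le\prod_{l=3}^K\rho_l^2.$$

Hoeffding's inequality and $\lambda\le\sqrt n$ give

$$\mathbb E[\bar\sigma^4e^{\lambda|\bar\sigma|}\mid\theta,\theta']\le C(n^{-2}+r^4)e^{\lambda|r|}.$$

By (S.5) and $d_1^{K-2}\ge n^2$, it follows that $\mathbb E[\bar\sigma^4e^{\lambda|\bar\sigma|}]\le Cn^{-2}$. We also have $\mathbb E\bar\sigma^2\le n^{-1}+d_1^{-K}$.

The variable $\rho_0$ is symmetric, bounded by one and independent of $\bar\sigma$. Thus $\mathbb E[Ue^U]=\mathbb E[U\sinh U]\le\mathbb EU^2+\mathbb E[U^4e^{|U|}]$. The leading part of $\mathbb EU^2$ cancels the term subtracted in (S.4), leaving

$$\bar\Xi\le\kappa\left\{\frac{\lambda n}{d_1^K}+\frac{C\lambda^3}{ns_1^2}+\frac{C\lambda^3}{nd_1}\right\}.$$

Each of the three ratios is bounded:

$$\frac{\lambda n}{d_1^K}\le1,\qquad\frac{\lambda^3}{ns_1^2}\le\frac{\log^2d}{\sqrt n}\le1,\qquad\frac{\lambda^3}{nd_1}\le\frac\lambda{d_1}\le\frac{\log(eJ)}J\le1.$$

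This proves $\bar\Xi\le C\kappa$.

**Step 5: conclusion.** By the choice of $\lambda$, we have $\kappa B\le Cc_1H$. Since $H\ge1$, the bound (S.4) is at most $C\sqrt{c_1}\,H$. For small $c_1$ this is at most $0.3\log|\mathcal V|$.

Reveal $u_0,\dots,u_K$ to the target. They determine both covariate laws, so the target sample carries no further information. In the Gaussian experiment,

$$I(v;M\mid u_0,\dots,u_K)\le\mathbb E_\theta\,{\rm KL}(\widetilde Q_\theta\|Q_0)\le0.3\log|\mathcal V|.$$

By Fano's inequality, recovering $v$ with probability at least $0.9$ requires information at least $0.9\log|\mathcal V|-0.33\ge0.4\log|\mathcal V|$. So every rule fails with probability at least $0.1$ in that experiment. By (S.3), with $c_1\le0.05$, every rule fails with probability at least $0.05$ in the true one.

By (S.2), an estimator within distance less than $t/4$ of $\bar\beta^{[0]}$ identifies $v$. The risk is therefore at least $t/80\ge c\sqrt{\lambda/n}$, which is the stated bound. ∎

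## S.8 Proof of Corollary 1

Bounds on mutual information under differential privacy are known (McGregor et al., 2010; Brown et al., 2021). We include a short proof of the version needed here.

Since the records $O_i$ are independent, $I(\mathscr D;M)\le\sum_iI(O_i;M\mid O_{-i})$. Fix $O_{-i}$, let $Q_o$ be the law of $M$ when $O_i=o$, and fix one record value $o_0$.

By privacy, $Q_o$ is the sum of a measure dominated by $e^{\epsilon_{\rm dp}}Q_{o_0}$ and a remainder of mass at most $\delta_{\rm dp}$. Append to $M$ a flag indicating which part produced it. Take as reference law the equal mixture of $Q_{o_0}$, carrying the first flag, and the uniform average of the $2^d$ normalized remainders, carrying the second. A zero remainder is normalized arbitrarily.

The likelihood ratio is at most $2e^{\epsilon_{\rm dp}}$ under the first flag and at most $2^{d+1}$ under the second. Hence

$$I(\mathscr D;M)\le n(1+\epsilon_{\rm dp}+\delta_{\rm dp}d)\le3ndk/s.$$

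Apply Theorem 3 with $B=3ndk/s$. ∎
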